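\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,float}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem*{sassumption}{Standing assumption}
\newcommand{\St}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cmin}{c_{\min}}

\title{\LARGE \bf Reaching Inertial Nash Equilibria in Multi-Class Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At an inertial Nash equilibrium, no agent of a population game gains by changing action once the cost of the change is deducted. For identical agents on congestible actions, Gentile, Paccagnan, Ogunsula and Lygeros proved that a dynamics of small profitable switches converges to such a state. They asked for a convergence rate, and asserted that convergence extends to several classes of agents. We study the multi-class model in which each class has its own positive switching costs and its own Lipschitz utilities, the utility of an action being a strictly decreasing function of its load. These games need be neither potential nor monotone. First, we prove that if the costs satisfy the triangle inequality and all agents revise at unit rate, then every solution of the continuous-time best-response dynamics converges to an inertial equilibrium. The loads are within $2e^{-t}$ of their limit in the $1$-norm, a bound that is sharp and involves no parameter of the game. The discrete-time dynamics converges for all sufficiently small step sizes. Second, we prove that without the triangle inequality the asserted extension is false. In a game with class-specific, asymmetric costs, we exhibit a state from which no sequence of profitable switches that respects the original step bound can approach an equilibrium. Deciding whether such a sequence can reach an equilibrium is PSPACE-hard.
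\end{abstract}

\section{Introduction}
An equilibrium is a useful prediction only if the agents can get there. In population games, the standard guarantees that they do rest on one of two structures: a potential function, or monotonicity of the utility operator \cite{sandholm,hofbauer}. Both are easily lost when agents are heterogeneous. Two groups of drivers that dislike a crowded neighbourhood to different degrees are enough to destroy them.

Switching costs add a second difficulty, because the choice of an agent then depends on the action it currently holds. Gentile, Paccagnan, Ogunsula and Lygeros \cite{gentile} introduced the \emph{inertial Nash equilibrium} to describe the rest points of such agents. They argued that an algorithm for this concept should never ask an agent to make a detrimental move. For a single class of agents on congestible actions, they proved that a better-response algorithm with this property converges under arbitrary positive switching costs. They left its convergence rate open. They also defined a multi-class model, and stated without proof that the algorithm can be adapted to it with a similar guarantee \cite[Sec.~V]{gentile}.

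This paper shows that the multi-class model behaves in two very different ways. If a direct switch never costs more than an indirect one, plain best responses settle at an exponential rate that is the same for every game, however heterogeneous the agents are. If this condition is dropped, the population can be trapped. No scheduling of small profitable switches then leads to an equilibrium, even with a central planner who knows the whole game.

\vspace*{2mm}
\noindent{\bf Contributions.} Throughout, switching costs are positive, and the utility of an action is a class-specific, Lipschitz, strictly decreasing function of its load.
\begin{enumerate}[i)]
\item Under the triangle inequality, every solution of the best-response dynamics with a common unit revision rate converges to an inertial equilibrium. The loads converge at the sharp rate $2e^{-t}$, and the total switching cost paid is explicitly bounded (Theorem~\ref{thm:rate}).
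\item Under the same condition, the discrete-time algorithm converges to an exact inertial equilibrium for every sufficiently small constant step (Theorem~\ref{thm:discrete}). For populations with dispersed tastes we give an explicit step size and a linear rate (Proposition~\ref{prop:diverse}).
\item Without the triangle inequality, there is a game and an initial state from which all profitable paths obeying the step bound of \cite{gentile} stay away from the equilibrium set (Theorem~\ref{thm:trap}). Deciding whether such a path can reach an equilibrium is PSPACE-hard (Theorem~\ref{thm:pspace}). Both results use class-specific, asymmetric costs.
\end{enumerate}

\vspace*{2mm}
\noindent{\bf Organization.} Section~\ref{sec:model} contains the model, an example and the related work. Section~\ref{sec:positive} presents the convergence results and Section~\ref{sec:negative} the negative ones. Section~\ref{sec:ext} treats three extensions. Appendix~\ref{app:prelim} states the known results that we use, and Appendix~\ref{app:proofs} contains the proofs.

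\vspace*{2mm}
\noindent{\bf Notation.} Distributions are row vectors, $\|\cdot\|$ is the $1$-norm, and $\mathbf e_i$ is the $i$-th unit vector. For a real number $s$ we write $s^+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{1,s^+\}$.

\section{Multi-class inertial equilibrium: definition and example}\label{sec:model}
\subsection{Definition of the game}
There are $n$ actions and finitely many classes $\alpha$, with masses $\gamma^\alpha>0$. The total mass $\gamma=\sum_\alpha\gamma^\alpha$ is $1$ in all theorems. In examples and constructions we use other values, which amounts to rescaling the argument of the utilities. A \emph{state} $x$ lists the mass $x_i^\alpha\ge0$ of class $\alpha$ on action $i$, with $\sum_ix_i^\alpha=\gamma^\alpha$. The set of states is $\St$, and the \emph{load} of action $i$ is $y_i=\sum_\alpha x_i^\alpha$. An agent of class $\alpha$ receives the utility $u_i^\alpha(y_i)$ on action $i$, and pays $c_{ij}^\alpha$ to switch from $i$ to $j$.

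\begin{sassumption}
Every $u_i^\alpha:[0,\gamma]\to\mathbb R$ is strictly decreasing and $L$-Lipschitz. Moreover $c_{ii}^\alpha=0$, and $c_{ij}^\alpha\ge\cmin>0$ for $i\ne j$.
\end{sassumption}

We denote by $U$ the largest difference between two utility values of the same class. The net gain of a switch, the set of best responses, and the \emph{gap} of a state are
\begin{gather*}
g_{ij}^\alpha(y)=u_j^\alpha(y_j)-u_i^\alpha(y_i)-c_{ij}^\alpha,\qquad
\B_i^\alpha(y)=\operatorname*{argmax}_j\,g_{ij}^\alpha(y),\\
G(x)=\sum_{\alpha,i}x_i^\alpha F_i^\alpha(y),\qquad\text{where } F_i^\alpha(y)=\max_j g_{ij}^\alpha(y)\ge0 .
\end{gather*}
A switch is \emph{profitable} if its net gain is positive.

\begin{definition}[Inertial equilibrium, \cite{gentile}]
A state $x$ is an inertial equilibrium if $x_i^\alpha>0$ implies $g_{ij}^\alpha(y)\le0$ for all $j$. Equivalently, $G(x)=0$.
\end{definition}

The next definition covers every multi-class version of the better-response algorithm of \cite{gentile}, however the moving masses are selected.

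\begin{definition}[Profitable path]\label{def:path}
A sequence of states $x(0),x(1),\dots$ is a profitable path if $x(k+1)$ results from $x(k)$ by moving masses $x_{i\to j}^\alpha(k)\ge0$ of class $\alpha$ from $i$ to $j$, where
\begin{equation}\label{eq:path}
x_{i\to j}^\alpha(k)>0\ \Rightarrow\ g_{ij}^\alpha(y(k))>0,\qquad
\sum_jx_{i\to j}^\alpha(k)\le x_i^\alpha(k),\qquad
\sum_{\alpha,i}x_{i\to j}^\alpha(k)\le\frac{\cmin}{L}.
\end{equation}
\end{definition}

The last inequality is the step bound of \cite[Thm.~3]{gentile}, which is needed there already for one class. It does not exclude a large group of one class switching from $i$ to $j$, provided that the switch remains profitable for the last member: such a move can be split into small steps.

We say that the costs satisfy the \emph{triangle inequality} if
\begin{equation}\label{eq:triangle}
c_{ik}^\alpha\le c_{ij}^\alpha+c_{jk}^\alpha\qquad\text{for all }\alpha,i,j,k.
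\end{equation}
Symmetry is not required. Flat fees, entry and exit fees, and travel distances satisfy \eqref{eq:triangle}. It fails when agents can only switch between adjacent locations, as in the taxi application of \cite{gentile}.

\subsection{Lack of a potential}
With two classes, profitable paths can cycle, even under a flat fee.

\begin{example}\label{ex:motor}
Take actions $0,\dots,4$, two classes of mass $2$, and all switching costs equal to $1/2$. Let $\chi(s)=\operatorname{sat}(2-s)$. The utilities of the two classes are
\[
\big(1,\ 4\chi(y_1),\ 4\chi(y_2),\ 2,\ 3\big)\qquad\text{and}\qquad\big(1,\ 2,\ 3,\ 4\chi(y_3),\ 4\chi(y_4)\big),
\]
with $y_i/16$ subtracted from entry $i$. Start with the first class split evenly between actions $1$ and $2$, and the second class on action $0$. The second class moves to action $1$. The load there is now at least $2$, so the first class leaves it for action $0$. The second class moves on to action $2$, with the same effect, and then splits evenly between actions $3$ and $4$. Every one of these switches has net gain at least $1/4$ throughout. The classes have exchanged roles, and the mirrored switches restore the initial state.
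\end{example}

Consequently, no function of the state increases along all profitable switches.

\subsection{Related work}
The best-response dynamics is due to Gilboa and Matsui \cite{gilboa}. In monotone games without switching costs, the gap is a Lyapunov function for it \cite{hofbauer}. Zusai \cite{zusai} extended this argument to random switching costs that do not depend on the pair of actions. Our games need not be monotone, so we must control the loads before we can control the gap.

For finitely many players with player-specific congestion utilities and free switches, Milchtaich \cite{milchtaich} showed that best responses can cycle, but that some best-response path reaches an equilibrium from every state. The duration of random best responses is studied in \cite{ackermann}. Theorem~\ref{thm:trap} shows that the analogue of Milchtaich's reachability property fails in our model.

The work closest to Theorem~\ref{thm:rate} is that of Cianfanelli and Como \cite{cianfanelli}. They prove global stability of the logit dynamics in a class of games that includes heterogeneous congestion on parallel routes. Without switching costs, the loads obey a closed system of equations that is contracting in the $1$-norm. With switching costs, the loads obey no closed system, and trajectories cannot contract towards each other because equilibria are not unique. We use the same norm and the same substitution property, familiar from \cite{kelso}, but compare a trajectory only with its own time shifts. This device comes from the theory of nonlinear semigroups \cite{crandall}. The new point is that \eqref{eq:triangle} makes it work without a contraction.

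Theorem~\ref{thm:pspace} relies on the hardness of independent set reconfiguration \cite{hearn,ito}.

\section{A best-response algorithm}\label{sec:positive}
Let $b_i^\alpha(y)=i$ if $i\in\B_i^\alpha(y)$, and otherwise let $b_i^\alpha(y)$ be the smallest index in $\B_i^\alpha(y)$.

\begin{algorithm}[H]
\caption{Inertial best response}\label{alg:br}
\textbf{Initialization:} $\tau\in(0,1]$, $k=0$, $x(0)\in\St$\\
\textbf{Iterate:} for all $\alpha,i$ simultaneously, move the mass $\tau x_i^\alpha(k)$ from $i$ to $b_i^\alpha(y(k))$; set $k\leftarrow k+1$
\end{algorithm}

Each agent needs only its own costs and current utilities, and it moves only if it gains. For $\tau\le\cmin/L$ the iterates form a profitable path. As $\tau\to0$ we obtain the \emph{best-response dynamics}
\begin{equation}\label{eq:brd}
\dot x^\alpha(t)=x^\alpha(t)\,\sigma^\alpha(t)-x^\alpha(t),
\end{equation}
where $\sigma^\alpha(t)$ is a stochastic matrix whose row $i$ is supported on $\B_i^\alpha(y(t))$. A solution is an absolutely continuous curve in $\St$ that satisfies \eqref{eq:brd} almost everywhere for some measurable $\sigma$. Ties may be broken arbitrarily, so solutions need not be unique.

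The analysis rests on two elementary facts.

\begin{lemma}\label{lem:two}
Let $j\in\B_i^\alpha(y)$.
\begin{enumerate}[a)]
\item If \eqref{eq:triangle} holds, then $j\in\B_j^\alpha(y)$.
\item If $k\in\B_i^\alpha(y')$ and $y_k'>y_k$, then $y_j'>y_j$.
\end{enumerate}
\end{lemma}

Part a) says that an agent who has just best responded wants to stay. Part b) says that a change of the loads never redirects an agent into the set of actions whose load has grown.

\begin{theorem}[Exponential convergence]\label{thm:rate}
Assume \eqref{eq:triangle}. Every solution of \eqref{eq:brd} converges to an inertial equilibrium. If $\bar y$ denotes the limiting loads, then for all $t\ge0$
\[
\|y(t)-\bar y\|\le\int_t^\infty\|\dot y(s)\|\,ds\le2e^{-t},\qquad
G(x(t))\le\big(G(x(0))+2Lt\big)e^{-t}.
\]
The total switching cost paid, $\int_0^\infty\sum_{\alpha,i,j}x_i^\alpha\sigma_{ij}^\alpha c_{ij}^\alpha\,dt$, is at most $U+L$.
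\end{theorem}

Thus $\ln(2/\varepsilon)$ revision opportunities per agent bring the loads within $\varepsilon$ of their limit. This number does not depend on the number of actions or classes, on the slopes of the utilities, or on the size of the costs.

\begin{remark}[Sharpness]
Take two actions, with the switch from the first to the second always profitable, and start with all agents on the first. Then $\|y(t)-\bar y\|=2e^{-t}$.
\end{remark}

In discrete time agents overshoot, and one might fear that these errors sustain a cycle like that of Example~\ref{ex:motor}. For small steps they do not.

\begin{theorem}[Convergence of Algorithm~\ref{alg:br}]\label{thm:discrete}
Assume \eqref{eq:triangle} and let $\varepsilon>0$. There is $\tau_0>0$, depending on the game and on $\varepsilon$, such that for every $\tau\in(0,\tau_0]$ and every $x(0)\in\St$, Algorithm~\ref{alg:br} converges to an inertial equilibrium. Its limiting loads $\bar y$ satisfy $\|y(k)-\bar y\|\le2e^{-\tau k}+\varepsilon$ for all $k$.
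\end{theorem}

The limit is an exact equilibrium although the step is constant. The proof uses compactness and gives no value for $\tau_0$. Section~\ref{sec:ext} gives an explicit step under an additional assumption.

\section{Unreachable equilibria}\label{sec:negative}
For one class, \cite[Thm.~3]{gentile} does not need the triangle inequality. For several classes it cannot be dropped, whichever rule is used to select the profitable path.

\begin{theorem}[A trap for all profitable paths]\label{thm:trap}
There are a game with $68$ actions and $51$ classes that satisfies the standing assumption, a state $x(0)$, and a constant $G_0>0$, such that every profitable path from $x(0)$ satisfies $G(x(k))\ge G_0$ for all $k$. In particular, all these paths stay at a distance bounded away from zero from the set of inertial equilibria.
\end{theorem}

\begin{theorem}[Hardness of reachability]\label{thm:pspace}
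Given an initial state and a game that satisfies the standing assumption, with piecewise affine utilities and rational data, it is PSPACE-hard to distinguish between the following cases:
\begin{enumerate}[a)]
\item some finite profitable path ends at an inertial equilibrium;
\item the gap is bounded away from zero, uniformly over all profitable paths.
\end{enumerate}
\end{theorem}

\subsection{Threshold classes}
Both constructions use classes that tolerate an action up to a given load.

\begin{definition}[Threshold class]\label{def:threshold}
A threshold class of precision $\delta>0$ is given by a directed graph on some of the actions, called its route. Each action $i$ on the route has an integer level $\ell_i\ge1$ and a threshold $\theta_i\in[\delta,\infty]$, and the two ends of an edge have different levels. The utilities are
\[
u_i(s)=\ell_i\operatorname{sat}\big(3(\theta_i-s)/\delta\big)-s/(4\gamma),
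\]
with the first term omitted off the route. A switch costs $1/2$ along an edge and $1+\max_i\ell_i$ otherwise. An edge $(i,j)$ with $\ell_j<\ell_i$ is called an eviction.
\end{definition}

\begin{lemma}\label{lem:threshold}
In a game made of threshold classes, the following holds for a class of precision $\delta$.
\begin{enumerate}[a)]
\item An edge $(i,j)$ is profitable if $y_j\le\theta_j-\delta$ and, in the case of an eviction, $y_i\ge\theta_i$.
\item A switch $(i,j)$ is profitable only if it is an edge, $y_j<\theta_j$ and, in the case of an eviction, $y_i>\theta_i-\delta/3$.
\item If the class has a threshold not exceeding $\gamma$, then $\cmin/L\le\delta/6$.
\end{enumerate}
\end{lemma}

An action with a small threshold acts as a \emph{gate}. The class can pass through it when it is nearly empty, and cannot when another class occupies it. Under \eqref{eq:triangle} the class could jump over the gate.

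\subsection{The ring}\label{sec:ring}
The game of Theorem~\ref{thm:trap} has $17$ stages, indexed modulo $17$. Stage $j$ has three classes $P_j,Q_j,R_j$, of masses $1,1,2$ and precision $\delta=10^{-4}$. It has four actions: the respective \emph{homes} $p_j,q_j,r_j$ of these classes, and a \emph{vessel} $v_j$. The routes are
\begin{align*}
P_j:&\quad p_j\to\big\{\,r_{j-5}\,(\delta)\ \text{ or }\ r_{j-4}\,(30\delta)\,\big\}\to v_j\,(1.4)\Rightarrow v_{j+5}\,(2+2\delta)\to r_j\,(60\delta)\to p_j,\\
Q_j:&\quad q_j\to p_{j+2}\,(\delta)\to v_j\,(1.6)\Rightarrow v_{j+5}\,(2+2\delta)\to r_j\,(60\delta)\to q_j,\\
R_j:&\quad r_j\to q_{j+2}\,(\delta)\to v_j\,(2+\delta)\Rightarrow r_j .
\end{align*}
Thresholds are in parentheses, and every class has threshold $\infty$ at its own home. We call the actions between the home and $v_j$ \emph{entry gates}, and $r_j$ the \emph{return gate} of $P_j$ and $Q_j$. The levels are $1$ at $v_{j+5}$, $2$ at the return gate, $3$ at home, $4$ at the entry gates and $5$ at $v_j$. Hence the double arrows are the evictions.

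The ring works as follows. The classes $P_j$, $Q_j$ and $R_j$ enter $v_j$ in this order, and each crowds out its less tolerant predecessors. The displaced classes $P_j$ and $Q_j$ fill $v_{j+5}$, send $R_{j+5}$ home, and then go home themselves. This leaves $v_{j+5}$ ready for the same sequence. The gates force the classes to leave home in the order
\[
\dots,\ P_3,\ Q_1,\ R_{-1},\ P_4,\ Q_2,\ R_0,\ P_5,\ \dots
\]

The main obstacle is that mass is divisible. A planner can leave a small residue at each home, and try to stop the ring with every gate just at its threshold. The second, more tolerant entry gate of $P_j$ prevents this. Once $R_{j-4}$ has nearly left home, that gate is open with room to spare, so the residue of $P_j$ must move. This in turn opens the gates that hold back the later residues.

\section{Extensions}\label{sec:ext}
\noindent{\bf Planned trips.} For arbitrary costs, let $\hat c_{ij}^\alpha$ be the least total cost of a sequence of switches from $i$ to $j$. These costs satisfy \eqref{eq:triangle} and $\hat c\le c$, so every inertial equilibrium for $\hat c$ is one for $c$. Theorems~\ref{thm:rate} and~\ref{thm:discrete} therefore apply on every network, the ring included, if agents evaluate and execute a whole trip as one move. The trap arises because each single switch is required to be profitable.

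\vspace*{2mm}
\noindent{\bf Free switches.} The bounds on the loads and on the gap in Theorem~\ref{thm:rate} do not use $\cmin>0$. They hold for all non-negative costs satisfying \eqref{eq:triangle}, and thus for the classical best-response dynamics.

\vspace*{2mm}
\noindent{\bf Dispersed tastes.} Let the class $\alpha$ be drawn from a probability space. Let each $x^\alpha$ be a probability vector, and replace sums over $\alpha$ by expectations. We assume that all data are measurable and that $U<\infty$. Call the population \emph{$\Lambda$-dispersed} if
\[
\mathbb P\big(b_i^\alpha(y)\ne b_i^\alpha(y')\text{ for some }i\big)\le\Lambda\|y-y'\|\qquad\text{for all }y,y'\in[0,1]^n.
\]
For instance, suppose that the $n$ utilities contain additive terms with densities at most $m$, independent of each other and of the remaining data. Then $\Lambda=nLm$ is admissible. Indeed, changing $y_l$ by $s$ alters $b_i^\alpha$ only if, given everything else, the $l$-th term lies in an interval of length at most $L|s|$.

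\begin{proposition}[Explicit step size]\label{prop:diverse}
Assume \eqref{eq:triangle}. For a $\Lambda$-dispersed population and $0<\tau\le1/(1+\Lambda)$, the loads in Algorithm~\ref{alg:br} converge to some $\bar y$, and for all $k\ge1$
\[
\|y(k)-\bar y\|\le2(1-\tau)^k,\qquad G(x(k))\le(1-\tau)^kG(x(0))+2L\tau k(1-\tau)^{k-1}.
\]
\end{proposition}

\section{Conclusions}
In multi-class congestion games whose switching costs satisfy the triangle inequality, best responses at a common revision rate converge to an inertial equilibrium. In continuous time the loads do so at a rate that is independent of the game. For general costs, profitable switches may be unable to approach any equilibrium, and recognizing this is PSPACE-hard. Our rates concern best responses, and not arbitrary better responses. We also leave open the case of unequal revision rates, and whether a trap exists when all classes share one symmetric cost matrix.

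\appendices
\section{Preliminaries}\label{app:prelim}
We use two standard facts from real analysis. If $f$ is Lipschitz on an interval, then almost everywhere $(f^+)'$ equals $f'$ where $f>0$ and equals $0$ elsewhere. If $f$ is bounded and measurable, then $\int_0^T|f(t+s)-f(t)|\,dt\to0$ as $s\downarrow0$.

\begin{proposition}[Limits of Euler polygons, {\cite[Chs.~1--2]{aubin}}]\label{prop:euler}
Let $H$ be a bounded set-valued map on a compact convex set $\St$, with closed graph and non-empty convex values. Let $\tau_m\to0$, and let $x^m(k)\in\St$ satisfy $x^m(k+1)\in x^m(k)+\tau_mH(x^m(k))$. Then a subsequence of the polygons through the points $(k\tau_m,x^m(k))$ converges, uniformly on bounded intervals, to a solution of $\dot x\in H(x)$.
\end{proposition}

The right-hand side of \eqref{eq:brd} is such a map, because $\B_i^\alpha(y')\subseteq\B_i^\alpha(y)$ for all $y'$ close to $y$. A measurable $\sigma$ exists by Filippov's selection lemma. In particular, \eqref{eq:brd} has a solution from every state.

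\begin{proposition}[Independent set reconfiguration, \cite{ito}; see also \cite{hearn,kaminski}]\label{prop:isr}
The following problem is PSPACE-complete. Given a graph and two independent sets $J_0,J_1$ of size $\kappa$, decide whether $J_0$ can be turned into $J_1$ by adding or removing one vertex at a time, through independent sets of size at least $\kappa-1$.
\end{proposition}

\section{Proofs}\label{app:proofs}
\subsection*{\bf Proof of Lemma~\ref{lem:two}}
\begin{proof}
We omit $\alpha$. For a), every $k$ satisfies $u_k(y_k)-c_{jk}\le u_k(y_k)-c_{ik}+c_{ij}\le u_j(y_j)$. For b),
\[
u_j(y_j')-c_{ij}\le u_k(y_k')-c_{ik}<u_k(y_k)-c_{ik}\le u_j(y_j)-c_{ij},
\]
and $u_j$ is decreasing.
\end{proof}

\subsection*{\bf Proof of Theorem~\ref{thm:rate}}
\begin{proof}
Write $z=x\sigma$, with the product taken class by class, so that $\dot x=z-x$. For an array $w=(w_i^\alpha)$ and a set of actions $I$, let $w[I]=\sum_\alpha\sum_{i\in I}w_i^\alpha$. We proceed in three parts.

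\noindent 1) We first bound $\|\dot y\|$. Fix $h\in(0,1)$ and define
\[
D_h(t)=\sum_i\big(y_i(t+h)-y_i(t)\big)^+=\tfrac12\|y(t+h)-y(t)\|,\qquad
\xi_h(t)=\int_0^h\big(\dot x(t+s)-\dot x(t)\big)\,ds.
\]
Let $I=\{i:y_i(t+h)>y_i(t)\}$. For almost every $t$,
\begin{equation}\label{eq:Dh}
\dot D_h(t)=z(t+h)[I]-z(t)[I]-D_h(t).
\end{equation}
Put $\sigma'=\sigma(t+h)$. Since $x(t+h)=(1-h)x(t)+hz(t)+\xi_h(t)$, we have
\begin{equation}\label{eq:split}
z(t+h)=(1-h)\,x(t)\sigma'+h\,z(t)\sigma'+\xi_h(t)\sigma'.
\end{equation}
We bound the mass that each of the three terms puts on $I$.

By Lemma~\ref{lem:two}b), if a row of $\sigma'$ puts positive mass on $I$, then the same row of $\sigma(t)$ is supported on $I$. Hence $(x(t)\sigma')[I]\le z(t)[I]$.

If $z_j^\alpha(t)>0$, then $j\in\B_j^\alpha(y(t))$ by Lemma~\ref{lem:two}a). By Lemma~\ref{lem:two}b) with $i=j$, row $j$ of $\sigma'^\alpha$ can then put mass on $I$ only if $j\in I$. Hence $(z(t)\sigma')[I]\le z(t)[I]$.

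Finally, $(\xi_h(t)\sigma')[I]\le\|\xi_h(t)\|$. Combining these bounds with \eqref{eq:Dh} and \eqref{eq:split} gives $\dot D_h\le-D_h+\|\xi_h\|$ almost everywhere. As $\|\dot y\|\le2$, we have $D_h(0)\le h$, and therefore
\[
\frac{D_h(T)}{h}\le e^{-T}+\frac1h\int_0^T\|\xi_h(t)\|\,dt\le e^{-T}+\sup_{0\le s\le h}\int_0^T\|\dot x(t+s)-\dot x(t)\|\,dt .
\]
The last term vanishes as $h\to0$. Thus $\|\dot y(T)\|\le2e^{-T}$ wherever $y$ is differentiable. Integrating proves the statement about the loads.

\noindent 2) By Lemma~\ref{lem:two}a), $\sum_{\alpha,i}z_i^\alpha F_i^\alpha(y)=0$. Each $F_i^\alpha$ is $L$-Lipschitz in the $1$-norm. Hence, almost everywhere,
\[
\frac{d}{dt}G=\sum_{\alpha,i}(z_i^\alpha-x_i^\alpha)F_i^\alpha+\sum_{\alpha,i}x_i^\alpha\frac{d}{dt}F_i^\alpha\le-G+2Le^{-t},
\]
which yields the bound on the gap.

\noindent 3) Let $W=\sum_{\alpha,i}x_i^\alpha u_i^\alpha(y_i)$ and $C=\sum_{\alpha,i,j}x_i^\alpha\sigma_{ij}^\alpha c_{ij}^\alpha$. A best response has non-negative net gain, and $|\dot y_i|\le\|\dot y\|/2\le e^{-t}$. Thus $\dot W\ge C-Le^{-t}$. Since $W(t)-W(0)\le U$, we get $\int_0^\infty C\,dt\le U+L$. Moreover $\|\dot x\|\le2C/\cmin$, so $x(t)$ converges. By part 2) and continuity of $G$, the limit is an inertial equilibrium.
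\end{proof}

\subsection*{\bf Proof of Theorem~\ref{thm:discrete}}
\begin{proof}
\noindent 1) Let $y^*$ be a load vector, and suppose that $\|y(k)-y^*\|\le\cmin/(2L)$ during some consecutive steps. Every switch from $i$ to $j\neq i$ made in these steps satisfies $u_j^\alpha(y_j^*)-u_i^\alpha(y_i^*)\ge\cmin/2$. The quantity $\sum_{\alpha,i}x_i^\alpha u_i^\alpha(y_i^*)$ can increase by at most $U$ in total. So the mass switched in these steps is at most $M=2U/\cmin$.

If the bound on the loads holds for all large $k$, it follows that $x(k)$ converges and that the mass switched at step $k$ tends to zero. This mass is $\tau$ times the mass of the agents with $F_i^\alpha>0$. Since $F_i^\alpha\le U$, we obtain $G(x(k))\to0$, and the limit is an inertial equilibrium.

\noindent 2) Suppose that the theorem fails for some $\varepsilon$. Then its conclusion fails for runs $x^m$ with steps $\tau_m\to0$. By Proposition~\ref{prop:euler}, we may assume that their polygons converge on bounded intervals to a solution $x(t)$ of \eqref{eq:brd}. By Theorem~\ref{thm:rate}, $x(t)$ tends to an equilibrium $x^*$, with loads $y^*$. Choose $k_m$ with $k_m\tau_m\to\infty$ so slowly that $\max_{k\le k_m}\|x^m(k)-x(k\tau_m)\|\to0$. In particular, $x^m(k_m)\to x^*$. We show in part 3) that
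\begin{equation}\label{eq:stay}
\sup_{k\ge k_m}\|y^m(k)-y^*\|\to0 .
\end{equation}
By part 1), for large $m$ the run $x^m$ then converges to an equilibrium, and its limiting loads $\bar y^m$ tend to $y^*$. Theorem~\ref{thm:rate} for $k\le k_m$, and \eqref{eq:stay} for $k\ge k_m$, give $\|y^m(k)-\bar y^m\|\le2e^{-\tau_mk}+o(1)$ uniformly in $k$. This is a contradiction.

\noindent 3) Suppose that \eqref{eq:stay} fails. Along a subsequence, the loads then leave a ball of some fixed radius $\rho>0$ around $y^*$ after step $k_m$. Decreasing $\rho$, we may assume that $\rho\le\cmin/(2L)$ and that $\B_i^\alpha(y)\subseteq\B_i^\alpha(y^*)$ on this ball, for all $\alpha,i$.

Consider each run from step $k_m$ to its first exit from the ball. By part 1) it switches a mass of at most $M$. Interpolate it linearly, parametrize it by the switched mass $s$, and extend it as a constant up to $s=M$. The cumulative flows of class $\alpha$ from $i$ to $j\ne i$ are non-decreasing and $1$-Lipschitz in $s$. Along a further subsequence they converge uniformly to functions $\phi_{ij}^\alpha$. The loads converge to a Lipschitz curve $\tilde y$, with $\tilde y(0)=y^*$ and $\|\tilde y(M)-y^*\|\ge\rho$.

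We claim that
\begin{equation}\label{eq:limitflow}
\dot\phi_{ij}^\alpha(s)>0\quad\Rightarrow\quad i\in\B_i^\alpha(y^*)\ \text{ and }\ j\in\B_i^\alpha(\tilde y(s)).
\end{equation}
Suppose that $i\notin\B_i^\alpha(y^*)$. Then class $\alpha$ has no mass on $i$ in $x^*$. By the choice of $\rho$ and Lemma~\ref{lem:two}a), it never moves to $i$ while the loads are in the ball. Its total flow out of $i$ therefore tends to zero, and $\phi_{ij}^\alpha\equiv0$. Suppose instead that $j\notin\B_i^\alpha(\tilde y(s))$. Then the same holds for all loads close to $\tilde y(s)$, so $\phi_{ij}^\alpha$ is constant near $s$. This proves \eqref{eq:limitflow}.

By \eqref{eq:limitflow} and Lemma~\ref{lem:two}b), for almost every $s$ no mass enters the set $\{j:\tilde y_j(s)>y_j^*\}$ from outside. So $\sum_j(\tilde y_j(s)-y_j^*)^+$ is non-increasing. It vanishes at $s=0$, whence $\tilde y(M)=y^*$, a contradiction.
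\end{proof}

\subsection*{\bf Proof of Lemma~\ref{lem:threshold}}
\begin{proof}
The linear terms of the utilities contribute at most $1/4$ in absolute value to a net gain. A switch that is not an edge is thus never profitable. Under the conditions in a), the first term of the utility increases by at least $1$, so the net gain is at least $1/4$. If an edge violates a condition in b), the first term does not increase, so the net gain is at most $-1/4$. For c), note that $\cmin\le1/2$ and $L\ge3/\delta$.
\end{proof}

\subsection*{\bf Proof of Theorem~\ref{thm:trap}}
\begin{proof}
Consider the ring of Section~\ref{sec:ring}. We write $K[i]$ for the mass of class $K$ on action $i$, and $y[i]$ for the load. We let $T_j[i]=P_j[i]+Q_j[i]$. Note that $v_j$ lies only on the routes of $T_j$, $R_j$ and $T_{j-5}$.

In $x(0)$, the classes $P_0,\dots,P_3$, $Q_0,Q_1$ and $R_5,\dots,R_{16}$ are in the vessel of their own stage. All other classes are at home. We construct a compact set that contains every profitable path from $x(0)$ and no equilibrium. The proof has four parts.

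\noindent 1) Interpolate a profitable path linearly, so that all flows are constant during each step. By Lemma~\ref{lem:threshold}c), an action receives at most $\delta/6$ in one step. A vessel loses at most $\delta/2$, since mass leaves $v_j$ only for $v_{j+5}$, $r_j$ and $r_{j-5}$. Lemma~\ref{lem:threshold}b) thus gives two rules.
\begin{itemize}
\item[(A)] If a class enters action $i$ during a step, then $y[i]<\theta_i+\delta$ throughout that step.
\item[(B)] If $R_j$ leaves $v_j$ during a step, then $y[v_j]\ge2$ throughout that step.
\end{itemize}
The following \emph{basic bounds} therefore hold at all times. Every class is supported on its route. Every vessel has load at most $2+3\delta$. A class has mass at most $2\delta$, $31\delta$ and $61\delta$ in a gate for which its threshold is $\delta$, $30\delta$ and $60\delta$, respectively.

\noindent 2) We define the invariant set. A class is \emph{waiting} if all but at most $0.1$ of its mass is at home. A class $P_j$ or $Q_j$ is \emph{done} if all but at most $0.01$ of its mass is in $v_j$ and $v_{j+5}$. Stage $j$ is
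\begin{align*}
\text{\emph{sealed} if}\quad&T_j[v_j]\le7\delta\quad\text{and}\quad R_j[v_j]+T_{j-5}[v_j]\ge1.8,\\
\text{\emph{clear} if}\quad&T_j[v_j]+T_j[v_{j+5}]\le14\delta\quad\text{and}\quad R_{j+5}[v_{j+5}]\ge2-21\delta .
\end{align*}
By the basic bounds, $P_j$ and $Q_j$ are waiting whenever stage $j$ is clear. Also, such a class is done whenever its mass at home is $2\delta$, since then at most $96\delta$ is outside the vessels. Let $(*)$ denote the condition that $P_0,Q_0$ are done and stage $5$ is sealed and clear.

Let $\Omega_0$ be the set of states that satisfy the basic bounds, in which
\begin{itemize}
\item[-] stages $6,\dots,16$ are sealed and stages $6,\dots,11$ are clear,
\item[-] $P_1,P_2,P_3,Q_1$ are done and $Q_3,Q_4,R_1,\dots,R_4$ are waiting,
\end{itemize}
and which belong to at least one of the following phases.
\begin{center}
\begin{tabular}{cll}
Phase&Conditions&Running inequality\\ \hline
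1&$(*)$; $Q_2,R_0$ waiting&$P_4[p_4]\ge2\delta$\\
2&$(*)$; $P_4$ done; $R_0$ waiting&$Q_2[q_2]\ge2\delta$\\
3&$(*)$; $P_4,Q_2$ done&$R_0[r_0]\ge61\delta$\\
4&$P_4,Q_2$ done; $P_5,Q_5,R_5$ waiting&$R_0[r_0]\ge2\delta$
\end{tabular}
\end{center}
Let $\Omega_m$ be obtained by adding $m$ to all indices, and let $\Omega=\bigcup_{m=0}^{16}\Omega_m$. This set is compact, and $x(0)$ lies in phase 1 of $\Omega_0$.

\noindent 3) We show that the path never leaves $\Omega$. Suppose that at some instant it lies in a phase of $\Omega_0$. We first check that all requirements, other than the running inequality, persist until the end of the current step.
\begin{itemize}
\item[-] No class listed as waiting can leave home, by (A). The entry gates of $Q_3,Q_4,Q_5$ are the homes of $P_5,P_6,P_7$, and those of $R_1,\dots,R_5$ are the homes of $Q_3,\dots,Q_7$. All these classes are waiting. The gate $p_4$ of $Q_2$ has load at least $2\delta$ in phase 1, and so has the gate $q_2$ of $R_0$ in phases 1 and 2. In phase 4, the gates $r_0$ and $r_1$ of $P_5$ have loads at least $2\delta$ and $1.9$.
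\item[-] The return gate $r_j$ has load at least $61\delta$ for $j=0,\dots,4$ in phases 1--3, and for $j=1,\dots,5$ in phase 4. For these $j$, rule (A) prevents $T_j$ from leaving $v_{j+5}$. So the classes listed as done remain done.
\item[-] If stage $j$ is sealed, then $y[v_j]\ge1.8$, so $T_j$ cannot enter $v_j$. This preserves the first inequality of the sealed stages. It also preserves the first inequality of the listed clear stages, which are all sealed.
\item[-] If stage $j$ is listed as clear, then stage $j+5$ is sealed. So classes other than $R_{j+5}$ have mass at most $21\delta$ in $v_{j+5}$, and (B) preserves $R_{j+5}[v_{j+5}]\ge2-21\delta$.
\item[-] Let stage $j$ be listed as sealed, and consider $R_j[v_j]+T_{j-5}[v_j]$. If stage $j-5$ is listed as clear, this sum is at least $2-21\delta$. Otherwise $T_{j-5}$ cannot leave $v_j$, by the second item. The sum can then decrease only if $R_j$ leaves $v_j$, in which case it is at least $2-7\delta$ by (B).
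\end{itemize}

Now suppose that the running inequality holds with equality. In phase 1, $P_4$ is then done, so the state is in phase 2. In phase 2, $Q_2$ is then done, so the state is in phase 3.

In phase 3, the basic bounds give $R_0[v_0]\ge2-63\delta$, and so $T_0[v_0]\le66\delta$. Since $P_0,Q_0$ are done, $T_0[v_5]\ge1.98-66\delta$, and so $R_5[v_5]\le0.02+69\delta$. Thus $R_5$ is waiting. As stage $5$ is clear, $P_5$ and $Q_5$ are waiting too, and the state is in phase 4.

In phase 4, we get $R_0[v_0]\ge2-4\delta$, and so $T_0[v_0]+T_{12}[v_0]\le7\delta$. Hence stage $0$ is sealed. Stage $12$ is sealed, and is therefore now also clear. The remaining requirements of phase 1 of $\Omega_1$ follow directly from those of phase 4 of $\Omega_0$. So the state is in phase 1 of $\Omega_1$.

Each new phase begins with a slack of at least $59\delta$ in its running inequality, so only finitely many transitions occur in a step. By rotational symmetry, the path stays in $\Omega$.

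\noindent 4) Suppose that some $x\in\Omega_0$ is an inertial equilibrium. We derive a contradiction by applying Lemma~\ref{lem:threshold}a) repeatedly.

No class has mass in its return gate, since going home is always profitable. Let $j\in\{-1,\dots,4\}$. Stage $j+7$ is clear and $j+12\equiv j-5$, so $R_{j-5}[r_{j-5}]\le21\delta$. Adding the two classes that use $r_{j-5}$ as an entry gate gives $y[r_{j-5}]\le54\delta$. The return gate of $T_{j-5}$ is thus open, and
\begin{equation}\label{eq:novisitors}
T_{j-5}[v_j]=0\qquad\text{for }j=-1,\dots,4 .
\end{equation}

Next, every vessel has load at most $2+\delta$. Indeed, suppose that $y[v_j]>2+\delta$. Then $R_j[v_j]=0$. Since $T_{j-5}$ has total mass $2$, also $T_j[v_j]>0$. The eviction of $T_j$ is not profitable, so $y[v_{j+5}]>2+\delta$. As $5$ generates the integers modulo $17$, no class $R_i$ has mass in its vessel. This contradicts the fact that stage $6$ is clear. Hence no eviction is blocked at its destination, and for every $j$
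\begin{equation}\label{eq:pressure}
P_j[v_j]>0\ \Rightarrow\ y[v_j]<1.4,\qquad Q_j[v_j]>0\ \Rightarrow\ y[v_j]<1.6 .
\end{equation}

From \eqref{eq:novisitors}, \eqref{eq:pressure} and the list of waiting classes we obtain
\[
y[v_3],\,y[v_4]\le1.2,\qquad y[v_1],\,y[v_2]\le1.4,\qquad y[v_{-1}],\,y[v_0]\le2 .
\]
Each of $P_3,P_4,Q_1,Q_2,R_{-1},R_0$ can therefore profitably enter its vessel, so none of them has mass in an entry gate. It follows that each of the homes $p_3,q_1,r_{-1},p_4,q_2$ carries only its own class.

In particular $y[r_{-1}]\le21\delta$. The gate of $P_3$ with threshold $30\delta$ is thus open, and $p_3$ is empty. This opens the gate of $Q_1$, so $q_1$ is empty. This opens the gate of $R_{-1}$, so $r_{-1}$ is empty. This opens the gate of $P_4$ with threshold $\delta$, so $p_4$ is empty. In the same way $q_2$ is empty, and finally $R_0[r_0]=0$. But $R_0[r_0]\ge2\delta$ in all four phases, a contradiction.

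By symmetry $\Omega$ contains no equilibrium. The continuous function $G$ therefore has a positive minimum $G_0$ on $\Omega$.
\end{proof}

\subsection*{\bf Proof of Theorem~\ref{thm:pspace}}
\begin{proof}
Take an instance of Proposition~\ref{prop:isr} with vertex set $V$. Add a vertex $z$ adjacent to all of $V\setminus J_1$. Let $d=|V|+1$ and $\delta'=1/(10d^2)$.

\noindent 1) The game consists of the ring, started as in Theorem~\ref{thm:trap}, and of the following threshold classes of precision $\delta'$ on new actions. Unspecified thresholds are $\infty$. Levels increase along single arrows, and double arrows are evictions.
\begin{itemize}
\item[-] Each vertex $w\in V\cup\{z\}$ has an action $o_w$ and a class $X_w$ of mass $1$. If $w\in V$ has neighbours $w_1,\dots,w_l$, its route is
\[
a\,(|V|-\kappa+5/4)\to o_{w_1}\,(\delta')\to\dots\to o_{w_l}\,(\delta')\to o_w\,(3/2)\Rightarrow a,
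\]
where the action $a$ is common to these classes. The class starts on $o_w$ if $w\in J_0$, and on $a$ otherwise.
\item[-] The class $X_z$ starts on a separate action $e$. Its route leads through the actions $o_w$ of its neighbours, with thresholds $\delta'$, and ends at $o_z$.
\item[-] Two classes of mass $2$ reproduce Example~\ref{ex:motor} on five actions $0,\dots,4$, and start as there. Their routes are
\[
0\to3\to4\to\{1\,(3/2)\text{ or }2\,(3/2)\}\Rightarrow0,\qquad
0\to1\to2\to\{3\,(3/2)\text{ or }4\,(3/2)\}\Rightarrow0 .
\]
The first class also has the detours $0\to o_w\to3$, for $w\in V$.
\end{itemize}
Finally, every class except $X_z$, those of the ring included, receives an exit. It consists of an edge from each action of its route to $e$, with threshold $1/4$ there, and an edge from $e$ to a last action $\omega$. The actions $e$ and $\omega$ get the two highest levels. The game has polynomial size.

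\noindent 2) Suppose that $J_0$ can be turned into $J_1$. We follow the given sequence of independent sets, keeping $X_w$ on $o_w$ if $w$ is in the current set, and on $a$ otherwise.

To add $w$, move $X_w$ to $o_w$ in small portions, one after the other. All its gates are empty, so these switches are profitable.

To remove $w$, run the cycle of Example~\ref{ex:motor}, with the first class taking the detour through $o_w$. While that class is there, the load of $o_w$ is at least $2$. So all of $X_w$ can be evicted to $a$, whose load stays at most $|V|-\kappa+1$.

Once $J_1$ is reached, all gates of $X_z$ are empty, and we move this class to $o_z$. Now $e$ is empty, and all other classes move through it to $\omega$ in small portions. No edge leaves the resulting positions, so the final state is an inertial equilibrium.

\noindent 3) Suppose that $J_0$ cannot be turned into $J_1$. Consider an interpolated profitable path for as long as $X_z[e]\ge1/2$, so that no exit is used. Rule (A) holds for the new classes with $\delta'$ in place of $\delta$. Thus $X_w$ has mass at most $2\delta'$ in each of its at most $d-1$ gates. Define
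\[
J(t)=\{w\in V\cup\{z\}:X_w[o_w]>2d\delta'\text{ at time }t\}.
\]

The set $J(t)$ is independent. To see this, let $w,w'$ be adjacent. Let $Z_{ww'}$ be the mass of $X_w$ on the part of its route from $o_{w'}$ to $o_w$, both included. While $Z_{ww'}$ increases, $X_w$ is entering $o_{w'}$. Then $X_{w'}[o_{w'}]<2\delta'$ by (A), and so $Z_{w'w}\le2d\delta'$. The same holds with $w$ and $w'$ exchanged. Since $\min\{Z_{ww'},Z_{w'w}\}$ is initially zero, it never exceeds $2d\delta'$.

Moreover $|J(t)\cap V|\ge\kappa-1$. Indeed, by (A) the classes $X_w$, $w\in V$, have mass at least $\kappa-5/4-\delta'$ outside $a$. Each class with $w\notin J(t)$ contributes at most $4d\delta'$ to this mass, and $\delta'+4d^2\delta'\le1/2$.

The set $J(t)$ changes finitely often in each step. At the time of a change it is contained in its values just before and just after, because it is defined by strict inequalities. Every change can thus be refined into single removals and additions, through independent sets with at least $\kappa-1$ vertices of $V$. So $J(t)\cap V$ is always reachable from $J_0$.

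If $X_z[e]$ ever fell to $1/2$, then $z\in J(t)$ at that time, and hence $J(t)\cap V\subseteq J_1$. Then $J_1$ would be reachable, contrary to our assumption. Therefore no exit is ever used, and the ring stays in $\Omega$. By part 4) of the proof of Theorem~\ref{thm:trap}, the classes of the ring alone contribute a gap that is bounded away from zero.
\end{proof}

\subsection*{\bf Proof of Proposition~\ref{prop:diverse}}
\begin{proof}
Let $Y(x,w)$ be the loads obtained from the state $x$ when every agent of class $\alpha$ on action $i$ moves to $b_i^\alpha(w)$. Put $\Delta(k)=Y(x(k),y(k))-y(k)$, so that $y(k+1)=y(k)+\tau\Delta(k)$. By Lemma~\ref{lem:two}a), $Y(x(k+1),y(k))=Y(x(k),y(k))$.

Now change the second argument of $Y(x(k+1),\cdot)$ from $y(k)$ to $y(k+1)$, one coordinate $l$ at a time. An agent on a given action breaks ties in a fixed order. If $\Delta_l(k)>0$, its choice can therefore change only away from $l$. If $\Delta_l(k)<0$, it can change only to $l$. The mass concerned is at most $\Lambda\tau|\Delta_l(k)|$. In both cases $Y$ changes by $\beta_l\Delta_l(k)(\pi_l-\mathbf e_l)$, for a probability vector $\pi_l$ and some $0\le\beta_l\le\Lambda\tau\le1-\tau$. Hence
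\[
\Delta(k+1)=\sum_l\Delta_l(k)\big((1-\tau-\beta_l)\mathbf e_l+\beta_l\pi_l\big),
\]
and $\|\Delta(k+1)\|\le(1-\tau)\|\Delta(k)\|$. So $\|y(k+1)-y(k)\|\le2\tau(1-\tau)^k$, and summing gives the first bound.

The agents who revise at step $k$ end on actions with $F_j^\alpha(y(k))=0$. Therefore $G(x(k+1))\le(1-\tau)G(x(k))+2L\tau(1-\tau)^k$, and the second bound follows by induction.
\end{proof}

\end{document}
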